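# A Sharp Threshold for Optimal Model Averaging of Conditional Average Treatment Effects by Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the oracle risk must be for model averaging of least squares treatment effect estimators to be asymptotically optimal. Suppose that $K$ models use $p$ regressors, form $r$ nested families, and are validated on $M$ matched pairs. Apart from a matching bias term, the threshold is $\min\{K,\ p,\ (Mr)^{1/3},\ [M\log(e+r/\sqrt M)]^{1/2}\}$. Above it, jackknife weights are optimal under unknown heteroscedasticity and slightly more than two moments. At or below it, no weights are uniformly optimal.

**Keywords:** Asymptotic optimality; Cross validation; Heteroscedasticity; Minimax lower bound; Model averaging; Treatment effects

## 1. Introduction

Decisions about whom to treat rest on the conditional average treatment effect (CATE), and the right model for it is rarely known. Rolling and Yang (2014) selected a model by cross validation on matched pairs, and Rolling et al. (2019) combined models in a similar way. A choice of weights is called asymptotically optimal if the ratio of its loss to that of the best weights tends to one. For ordinary regression, this theory goes back to Li (1987), Hansen (2007), Wan et al. (2010) and Hansen and Racine (2012). Zhang (2021) required the oracle risk to dominate $K^2$, where $K$ is the number of models. For nested models, Peng et al. (2025) required it to dominate only a power of $\log n$. Tsybakov (2003) found the minimax excess loss for convex combinations of fixed functions. It is $K$ for $K\le\sqrt n$ and $[n\log(1+K/\sqrt n)]^{1/2}$ otherwise. Peng (2026) extended this rate to affine estimators fitted on the same sample, using Mallows' criterion with IID sub-Gaussian errors of known variance. For the CATE, Zhao et al. (2023) proved optimality under homoscedasticity, and Lan and Syrgkanis (2024) aggregated bounded candidates fitted on a separate sample. Shi et al. (2023) combined matching with the jackknife to allow heteroscedasticity. Their optimality theorem requires the oracle risk to dominate $K(pn)^{1/2}$.

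In this paper, we keep the estimator and the loss of Shi et al. and find the exact order of the requirement. The quantity $K(pn)^{1/2}$ is replaced by
$$
\kappa_n=\min\{K,\,p,\,\psi_n\},\qquad \psi_n=\min\{(Mr)^{1/3},\,(M\ell_r)^{1/2}\},\qquad \ell_r=\log(e+r/\sqrt M), \tag{1}
$$
plus an explicit matching bias term. We also prove that no choice of weights can manage with less. The rates $K$ and $(M\ell_K)^{1/2}$ are those of Tsybakov and Peng. We go beyond them in three ways.

- The threshold depends on the number $r$ of nested families, and it can be polynomially smaller than their rate.
- It is attained by the jackknife, with unknown unequal variances and heavy tails.
- The lower bound concerns the loss ratio and uses actual least squares CATE estimators.

For a single long nested family the threshold is $M^{1/3}$. The logarithmic requirement known from ordinary regression therefore fails for treatment effects.

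Section 2 gives the framework and the results, and Section 3 evaluates the threshold in examples. All proofs are in the appendices.

## 2. Methodology

### 2.1. Model Framework

We observe $Y_i=f_{T_i}(u_i)+\varepsilon_i$ for $i=1,\dots,n$, with treatments $T_i\in\{t,c\}$ and covariates $u_i\in[0,1]^d$. Under unconfoundedness the CATE is $\Delta(u)=f_t(u)-f_c(u)$. Write $f=(f_{T_i}(u_i))_{i\le n}$ and $\sigma_i^2=\mathrm E\varepsilon_i^2$. Except in the two corollaries, probabilities are conditional on the covariates, the treatments and the pairs defined below.

Let $x_i=x(u_i)\in\mathbb R^p$ be the regressors. Shi et al. take $x(u)=u$. The candidate models are $K\ge2$ distinct subsets of the regressors. Model $k$ uses the subvector $x_i^k$ of length $p_k\ge0$, and an empty model fits zero. Each model is fitted by least squares in each arm, and $\hat\Delta^k(u)$ is the difference of the two fits.

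A *chain* is a family of models that is totally ordered by inclusion. Let $r$ be any integer such that the candidates can be divided into at most $r$ chains. Thus $r=1$ describes nested models, and $r=K$ is always allowed.

### 2.2. Weights Choice Criterion

Divide $[0,1]^d$ into cubes of side $h$. From each cube that contains both arms, draw one treated unit $i_m$ and one control $j_m$ at random, for $m=1,\dots,M$. Theorem 1 applies equally to any disjoint pairs chosen without looking at the outcomes. Then
$$
\tilde Y_m:=Y_{i_m}-Y_{j_m}=\Delta(u_{i_m})+b_m+\eta_m,\qquad b_m=f_c(u_{i_m})-f_c(u_{j_m}),\qquad \eta_m=\varepsilon_{i_m}-\varepsilon_{j_m}.
$$
From now on, $\Delta$ and $\hat\Delta^k$ also denote the $M$-vectors of values at the points $u_{i_m}$. The $m$th entry of $\tilde\Delta^k$ is $\hat\Delta^k(u_{i_m})$ recomputed without pair $m$.

Let $Q_n$ be the unit simplex in $\mathbb R^K$. For any quantities $a_1,\dots,a_K$, write $a(w)=\sum_kw_ka_k$. The jackknife model averaging (JMA) weights $\hat w$ minimize
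$$
\mathrm{CV}(w)=\|\tilde\Delta(w)-\tilde Y\|^2\quad\text{over } w\in Q_n .
$$
The loss, the risk and the oracle risk are
$$
L(w)=\|\hat\Delta(w)-\Delta\|^2,\qquad R(w)=\mathrm EL(w),\qquad \xi_n=\inf_{w\in Q_n}R(w).
$$

### 2.3. Asymptotic Properties

Let $X$ be the $M\times p$ matrix with rows $x_{i_m}'$, and let $\Pi$ be the projection on its column space. Put $G=X'X/M$ and $G_a=n^{-1}\sum_{T_i=a}x_ix_i'$ for $a\in\{t,c\}$. A superscript $k$ denotes the submatrix for model $k$. The matching bias enters through
$$
B_n=\|\Pi b\|^2+(p/n)\|b\|^2\le 2\|b\|^2 .
$$
Fix a constant $C_0\ge1$.

**Condition 1.** The errors are independent with mean zero, $\sigma_i^2\le C_0$, and $|f_i|\le C_0$.

**Condition 2.** $G$ is nonsingular, $C_0^{-1}G\preceq G_a\preceq C_0G$ for both arms, and $M^{-1}\sum_mx_{j_m}x_{j_m}'\preceq C_0G$. Also $\max_ix_i'G^{-1}x_i\le C_0p$ and $p/n\to0$.

**Condition 3.**

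- (i) $M\to\infty$. For some $q>2$ and $0\le\gamma<1-2/q$, we have $\mathrm E|\varepsilon_i|^q\le C_0$ and $p\le C_0M^\gamma$.
- (ii) $n^{-1}\sum_{T_i=a}\sigma_i^2x_ix_i'\succeq C_0^{-1}G$ for both arms.
- (iii) $\max_ix_i^{k\prime}(G^k)^{-1}x_i^k\le C_0(p_k+\kappa_n)$ for every $k$.

Condition 2 is a sample version of overlap, and Condition 3(iii) relaxes the leverage condition of Li (1987). No condition restricts $K$.

**Theorem 1 (Asymptotic optimality).** *Suppose that Conditions 1–3 hold. For every $\delta\in(0,1)$ there is a constant $C=C(\delta,C_0,q,\gamma)$ such that, for all large $n$ and each $t\in(0,1]$, with probability at least $1-\delta$,*
$$
L(\hat w)\le\Big(1+Ct+C\sqrt{p/n}\Big)\inf_{Q_n}L+\frac{C(\kappa_n+B_n)}{t},\qquad \xi_n\le C\Big(\inf_{Q_n}L+\kappa_n\Big). \tag{2}
$$
*Consequently, if $(\kappa_n+B_n)/\xi_n\to0$, then*
$$
\frac{L(\hat w)}{\inf_{Q_n}L}=1+O_p\Big(\sqrt{p/n}+\sqrt{(\kappa_n+B_n)/\xi_n}\Big). \tag{3}
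$$
*Under Conditions 1 and 2 alone, the same statements hold with $p$ in place of $\kappa_n$.*

Since $\kappa_n\le K$, the growth requirement of Shi et al. is reduced by a factor of at least $(pn)^{1/2}$. Their other conditions appear in a supplement that we have not consulted, so we compare only this requirement. We read their deletion step as removing both members of a pair. The last statement of Theorem 1 also holds if only the treated member is removed.

Inequality (2) covers correct models too. If model $k$ is correct in both arms, its risk is $O(p_k)$, and hence $L(\hat w)=O_p(p_k+\kappa_n+B_n)$.

The next result verifies the conditions under random sampling.

**Corollary 1 (Random sampling).** *Let the observations be IID and let $d$ be fixed. Assume the following.*

- *The covariate density is bounded away from $0$ and $\infty$, and the propensity score is bounded away from $0$ and $1$.*
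- *Conditions 1 and 3(i) hold, and $\sigma_i^2\ge C_0^{-1}$.*
- *$\Gamma=\int xx'\,du$ is nonsingular, and $\sup_ux^k(u)'(\Gamma^k)^{-1}x^k(u)\le C_0p_k$ for each candidate and for the full set of regressors.*
- *$h^{-d}$ is at most a sufficiently small constant times $n/\log n$.*

*Then Conditions 2 and 3 hold, with a larger constant, with probability tending to one.*

*Suppose also that $f_c$ and the propensity score are Hölder continuous with exponents $s_1,s_2\in[0,1]$. Let $\vartheta\le1$ satisfy $\|g-\bar g\|_{L_2}\le\vartheta\|g\|_{L_2}$ for every linear combination $g$ of the regressors, where $\bar g$ is the cube-wise average of $g$. Then*
$$
B_n=O_p\big(h^{2s_1}\{p+M(h^{2s_2}+\vartheta^2)\}\big).
$$

For Lipschitz functions and fixed Lipschitz regressors, this gives $B_n=O_p(h^2+Mh^4)$, whereas the direct bound on $\|b\|^2$ is $Mh^2$.

We now show that the condition in Theorem 1 cannot be weakened. Fix $q$ and $\gamma$, and let $C_0$ exceed a constant that depends only on $q$. Take sequences with $M\to\infty$ and
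$$
4M\le n,\quad 2\le\bar p\le M^\gamma,\quad \bar K\ge2,\quad 1\le\bar r\le\bar K,\quad 0\le\bar B\le M,\quad 0<\underline\xi\le M .
$$
Let $\mathcal P_n$ be the class of problems with $n$ observations and $M$ pairs that satisfy Conditions 1–3 with $r=\bar r$, and that have $K\le\bar K$, $p\le\bar p$, $B_n\le\bar B$ and $\xi_n\ge\underline\xi$. Let $\bar\kappa$ be (1) evaluated at $(\bar K,\bar p,\bar r)$, and put $\rho_n=\underline\xi/(\bar\kappa+\bar B)$. A *rule* $\check w$ is any possibly randomized choice of weights. It may use the data, the candidates and the error variances.

**Theorem 2 (Sharpness of the threshold).**

*(a) If $\rho_n\to\infty$, then $L(\hat w)/\inf_{Q_n}L\to1$ in probability, uniformly over $\mathcal P_n$.*

*(b) If $\rho_n$ is bounded, there is $c>0$ such that, for all large $n$ and every rule $\check w$, some problem in $\mathcal P_n$ with standard normal errors has*
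$$
P\Big\{L(\check w)\ge(1+c)\inf_{Q_n}L\Big\}\ge1/4 .
$$

*(c) If $\rho_n\to0$, then (b) holds with $1+c$ replaced by a sequence tending to infinity.*

Thus uniform optimality is attainable if and only if $\underline\xi/(\bar\kappa+\bar B)\to\infty$, and JMA attains it whenever any rule does. This is a statement about classes, and an individual problem may be easier.

The term $(Mr)^{1/3}$ comes from confounding. A model that contains a group dummy but omits a confounder within that group is biased there. The bias disappears when a later model adds the confounder. Along one chain, the estimates can therefore leave the truth and return to it many times, each time in a new direction. Nested projections of a single response cannot do this, because their bias decreases along the chain.

The necessity of $\kappa_n$ does not depend on a worst-case design.

**Corollary 2 (Sharpness under random sampling).** *Let the $u_i$ be IID uniform on $[0,1]$, let the errors be standard normal, and take $h=1/n$. Let $f_c$ and the propensity score be known Lipschitz functions. Suppose that they equal $1$ and $2/3$ on $[0,1/4]$, that they equal $0$ and $1/3$ on $[3/4,1]$, and that the propensity score stays in $[1/3,2/3]$. Take $\bar K,\bar p,\bar r,\underline\xi,\bar\kappa$ as above with $n$ in place of $M$, and set $\rho_n=\underline\xi/\bar\kappa$.*

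*Then the conclusions of Theorem 2(b) and (c) hold for some nonrandom regressors and candidates within these limits and some step function $\Delta$. For these, with probability tending to one, Conditions 1–3 hold, $M\asymp n$, $B_n=O(1/n)$ and $\xi_n\ge\underline\xi$.*

We do not claim that the term $B_n$ is unimprovable under random sampling. Theorem 2 shows this for fixed designs.

## 3. Examples

Let $M\asymp n$, $p\asymp n^{3/5}$, $q>5$ and $B_n=O(1)$. The table shows the order that $\xi_n$ must dominate. The middle column evaluates the general aggregation rate of Peng (2026) at the same $K$. His result has leading constant one, but its assumptions exclude the present setting.

| Candidate set | Shi et al. | General aggregation rate | $\kappa_n$ |
|---|---|---|---|
| Fixed number of models | $n^{4/5}$ | $1$ | $1$ |
| One chain, $K\asymp p$ | $n^{7/5}$ | $(n\log n)^{1/2}$ | $n^{1/3}$ |
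| $n^{1/4}$ chains, $K\asymp n^{1/4}p$ | $n^{33/20}$ | $(n\log n)^{1/2}$ | $n^{5/12}$ |
| All subsets | $2^pn^{4/5}$ | $n^{4/5}$ | $n^{3/5}$ |

For a bounded treatment effect, $\xi_n=O(n)$, so the earlier condition cannot hold in the last three rows. The entry $n^{3/5}$ needs only Conditions 1 and 2. By Theorem 2, no entry in the last column can be lowered over the class with the same $(K,p,r)$.

## Appendix A. Proofs of Theorem 1 and Corollary 1

The constants $c,C>0$ depend only on $(\delta,C_0,q,\gamma)$. We intersect a bounded number of events, each chosen to fail with probability at most a small multiple of $\delta$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Write $\kappa=\kappa_n$, $\alpha=M/n$ and $\Sigma=\mathrm{diag}(\sigma_i^2)$. Note that $p\le M$.

### A.1. Decomposition of the criterion

Let $\mathcal V\subset\mathbb R^n$ consist of the vectors with $g_i=x_i'\theta_{T_i}$ for some $\theta_t,\theta_c\in\mathbb R^p$. Let the $n\times2p$ matrix $V$ be an orthonormal basis of $\mathcal V$. Define $A$ by $Ag=X(\theta_t-\theta_c)$ on $\mathcal V$ and $A=0$ on $\mathcal V^\perp$. Since $\|g\|^2=n(\theta_t'G_t\theta_t+\theta_c'G_c\theta_c)$, Condition 2 gives, for $g\in\mathcal V$,
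$$
\|Ag\|^2+\sum_m(g_{i_m}^2+g_{j_m}^2)\le C\alpha\|g\|^2. \tag{4}
$$
It also gives $\|Ag\|^2\ge c\alpha\|g\|^2$ when $g\in\mathcal V$ is supported on one arm.

Let $P_k$ be the hat matrix of model $k$, fitted separately in the two arms. It is a projection of rank $2p_k$ into $\mathcal V$. Then $\hat\Delta^k=H_kY$ with $H_k=AP_k$. Put $\beta_k=H_kf-\Delta$ and $Z(w)=\hat\Delta(w)-\Delta$.

Let $D$ be the $M\times n$ matrix with $(Dg)_m=g_{i_m}-g_{j_m}$, so that $\eta=D\varepsilon$. The least squares deletion formula gives
$$
\tilde\Delta^k=(H_k+\Phi_k)Y,\qquad \Phi_k=-D\Lambda_k(I-P_k).
$$
Here $\Lambda_k$ is diagonal. Its entries at $i_m$ and $j_m$ are
$$
\frac{(P_k)_{i_mi_m}}{1-(P_k)_{i_mi_m}}\qquad\text{and}\qquad\frac{n^{-1}x_{i_m}^{k\prime}(G_c^k)^{-1}x_{j_m}^k}{1-(P_k)_{j_mj_m}},
$$
and its other entries vanish. Condition 2 gives $\|\Lambda_k\|\le Cp/n$.

By Markov's inequality we may assume that
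$$
\|\varepsilon\|^2\le Cn,\qquad\sum_m(\varepsilon_{i_m}^2+\varepsilon_{j_m}^2)\le CM. \tag{5}
$$
Then (4) yields, for all $k$,
$$
\|\Phi_kY\|+\|\Phi_kf\|+\|\Phi_k\|_F\le C\sqrt M\,\|\Lambda_k\|. \tag{6}
$$

The vector $(I-\Pi)Z(w)$ does not depend on $w$. Hence, for a random $c_n$ that does not depend on $w$,
$$
\begin{aligned}
\mathrm{CV}(w)-L(w)-c_n={}&2Z(w)'\Phi(w)Y+\|\Phi(w)Y\|^2-2(\Pi b)'Z(w)-2b'\Phi(w)Y\\
&-2\{(\Pi\eta)'Z(w)+\eta'\Phi(w)Y\}.
\end{aligned}\tag{7}
$$
We will prove that, simultaneously for all $w\in Q_n$,
$$
|\mathrm{CV}(w)-L(w)-c_n|\le C(t+\sqrt{p/n})L(w)+C(\kappa+B_n)/t, \tag{8}
$$
$$
R(w)\le C\{L(w)+\kappa\}. \tag{9}
$$
These imply (2) for $t$ below a small constant, and hence for all $t\le1$ after enlarging $C$. Taking $t=\{(\kappa+B_n)/\xi_n\}^{1/2}$ then gives (3).

### A.2. The bound with $p$

This part uses only Conditions 1 and 2. By Markov's inequality we may assume that $\|\Pi\eta\|^2+\|V'\varepsilon\|^2\le Cp$. By (6), $\|\Phi(w)Y\|\le Cp\sqrt M/n$. It follows that
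$$
\|\Phi(w)Y\|^2+|\eta'\Phi(w)Y|\le Cp,\qquad |b'\Phi(w)Y|\le C(B_n+p).
$$
Bound the three terms of (7) that contain $Z(w)$ by means of $2|Z'a|\le tL+\|a\|^2/t$. This gives (8) with $p$ in place of $\kappa$. Moreover,
$$
R(w)\le\|\beta(w)\|^2+Cp\le2L(w)+2\|H(w)\varepsilon\|^2+Cp\le2L(w)+Cp .
$$
The argument is unchanged if the entries of $\Lambda_k$ at the controls are set to zero. It proves the last statement of the theorem, and also the case $\kappa=p$.

### A.3. Three lemmas

Now assume Condition 3 and $\kappa<p$, so that $\kappa=K$ or $\kappa=\psi_n$. Condition 3(ii) gives $V'\Sigma V\succeq cI$. Since $H(w)=H(w)VV'$,
$$
R(w)=\|\beta(w)\|^2+\mathrm{tr}\{H(w)\Sigma H(w)'\}\ge\|\beta(w)\|^2+c\|H(w)\|_F^2 . \tag{10}
$$
Each column of $P(w)$ is supported on one arm, so $\|H(w)\|_F^2\ge c\alpha\|P(w)\|_F^2$. The matrix $P(w)$ has rank at most $2p$ and trace $2p(w)$, where $p(w)=\sum_kw_kp_k$. Therefore
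$$
\alpha\,p(w)^2\le Cp\,R(w). \tag{11}
$$
Put $\lambda_k=\sqrt M(p_k+\kappa)/n$. Condition 3(iii) gives $\sqrt M\|\Lambda_k\|\le C\lambda_k$, and (11) gives
$$
\lambda(w)^2\le C(p/n)\{R(w)+\kappa\}. \tag{12}
$$

Let $z=\log(100K^2/\delta)$. We have $K\le2^p$ and $K\le r(p+1)$. Thus $z\le Cp$ and $z\le C\log(rM)\le C(\ell_r+\log M)$. Since $p\log^2M\le CM$, we get $z^2p\le CMr$ and $z^2p\le C(zp)^{3/2}\le C(M\ell_r)^{3/2}$. Consequently,
$$
(z^2p)^{1/3}\le C\psi_n,\qquad z\le C\kappa. \tag{13}
$$

Let $\Omega=\mathrm{diag}(\varepsilon_i^2+\sigma_i^2)$ and $\bar\Omega_m=\Omega_{i_mi_m}+\Omega_{j_mj_m}$.

**Lemma 1.** *For large $n$ there is an event $\mathcal E$ of probability at least $1-\delta/10$ on which (5) holds and*
$$
V'\mathrm{diag}(\varepsilon_i^2)V\succeq\tfrac12V'\Sigma V,\qquad V'\Omega V\preceq CI,\qquad \sum_m\bar\Omega_m(x_{i_m}x_{i_m}'+x_{j_m}x_{j_m}')\preceq CMG .
$$

*Proof.* Rudelson (1999) showed that, for fixed $y_i\in\mathbb R^N$ and independent random signs,
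$$
\mathrm E\Big\|\sum\pm y_iy_i'\Big\|\le C\sqrt{\log(2N)}\,\max_i\|y_i\|\,\Big\|\sum y_iy_i'\Big\|^{1/2}.
$$
Now let the $y_i$ be independent and random. Put $S=\sum\mathrm Ey_iy_i'$ and $v=\log(2N)\,\mathrm E\max_i\|y_i\|^2$. By symmetrization and the Cauchy–Schwarz inequality, $\mathcal D=\mathrm E\|\sum y_iy_i'-S\|$ satisfies $\mathcal D\le C\sqrt{v(\mathcal D+\|S\|)}$. Hence
$$
\mathcal D\le C\big(v+\sqrt{v\|S\|}\big). \tag{14}
$$
First take $y_i=\varepsilon_iV_i$, where $V_i'$ is row $i$ of $V$. Then $\|S\|\le C$ and $v\le Cp\log(4p)\,n^{2/q-1}\to0$. Next take $y_m=\varepsilon_a(MG)^{-1/2}x_{a'}$ for each of the four choices $a,a'\in\{i_m,j_m\}$. Then $\|S\|\le C$ and $v\le Cp\log(2p)M^{2/q-1}\to0$. Markov's inequality completes the proof. ∎

Call a nonrandom matrix $F$ with $n$ rows *tame* if $F'\Omega F\preceq CI$ on $\mathcal E$. Let $U=X(MG)^{-1/2}$, so that $UU'=\Pi$. The following matrices are tame, uniformly in $k$:
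$$
V,\qquad D'U,\qquad D'D\Lambda_kf/\lambda_k,\qquad \sqrt n\,D'D\Lambda_kV/\lambda_k. \tag{15}
$$
For the second and third, use $D\Omega D'=\mathrm{diag}(\bar\Omega_m)$, Lemma 1 and (5). For the fourth, note that every $g\in\mathcal V$ satisfies
$$
\sum_m\bar\Omega_m(D\Lambda_kg)_m^2\le C\|\Lambda_k\|^2M(\theta_t'G\theta_t+\theta_c'G\theta_c)\le C\lambda_k^2\|g\|^2/n .
$$

Fix a partition of $\{1,\dots,n\}$ into groups. For an $n\times n$ matrix $S$, let $\mathrm{off}(S)$ be the sum of $S_{ij}\varepsilon_i\varepsilon_j$ over $i,j$ in different groups. The next lemma combines a self-normalized inequality of the type in Delyon (2009) with the decoupling argument of Rudelson and Vershynin (2013).

**Lemma 2.** *Let $F$ be tame, and let the vector $a$ and the matrix $N$ be nonrandom. Then*
$$
\mathrm E[1_{\mathcal E}\exp(\varepsilon'Fa)]\le\exp(C\|a\|^2).
$$
*Outside an event of probability $4e^{-z}$, on $\mathcal E$,*
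$$
|\varepsilon'Fa|\le C\sqrt z\,\|a\|,\qquad|\mathrm{off}(FNV')|\le C\big(\sqrt z\,\|N\|_F+z\|N\|\big).
$$

*Proof.* For all real $y$, $e^{y-y^2/2}\le1+y+y^2/2$. Hence $\mathrm E\exp(s\varepsilon_i-s^2\Omega_{ii}/2)\le1$ for every real $s$.

For an index set $\mathcal I$, let $\mathcal E_{\mathcal I}(F)$ be the event $F_{\mathcal I}'\Omega_{\mathcal I}F_{\mathcal I}\preceq CI$, where only the rows in $\mathcal I$ are kept. This event contains $\mathcal E$ and depends only on $\varepsilon_{\mathcal I}$. By independence,
$$
\mathrm E[1_{\mathcal E_{\mathcal I}(F)}\exp(\varepsilon_{\mathcal I}'F_{\mathcal I}a)]\le\exp(C\|a\|^2). \tag{16}
$$
This proves the first claim.

Now let $\mathcal I$ contain each group independently with probability $1/2$, and let $\mathcal J$ be its complement. Then $\mathrm{off}(FNV')=4\,\mathrm E_{\mathcal I}[\varepsilon_{\mathcal I}'F_{\mathcal I}NV_{\mathcal J}'\varepsilon_{\mathcal J}]$. Apply Jensen's inequality, and then (16) conditionally on $\varepsilon_{\mathcal J}$:
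$$
\mathrm E[1_{\mathcal E}e^{s\,\mathrm{off}(FNV')}]\le\mathrm E_{\mathcal I}\mathrm E\big[1_{\mathcal E_{\mathcal J}(V)}\exp(Cs^2\|NV_{\mathcal J}'\varepsilon_{\mathcal J}\|^2)\big].
$$
Write $e^{\|y\|^2/2}=\mathrm E_ge^{g'y}$ with $g$ standard normal, and apply (16) again. The right side is at most $\mathrm E_g\exp(Cs^2\|N'g\|^2)$. This is at most $\exp(Cs^2\|N\|_F^2)$ when $|s|\,\|N\|\le c$. Chernoff's bound gives the tail estimates. ∎

The third lemma produces the threshold. Its proof uses the change-of-measure method (Catoni, 2004) and a multiscale form of Maurey's random rounding (Pisier, 1981). The exponent $1/3$ arises as in the entropy bounds of Birman and Solomyak (1967).

**Lemma 3.** *Let the random vector $\zeta\in\mathbb R^M$ satisfy $\mathrm E[1_{\mathcal E}e^{\zeta'a}]\le e^{C\|a\|^2}$ for all $a$. Let $t\in(0,1]$. Outside an event of probability $2e^{-z}$, on $\mathcal E$,*
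$$
|\zeta'\beta(w)|\le t\|\beta(w)\|^2+C\kappa/t\qquad\text{for all }w\in Q_n .
$$

*Proof.* Let $\pi$ be a nonrandom probability measure on $\mathbb R^M$. Outside an event of probability $e^{-z}$, on $\mathcal E$, Markov's inequality gives $\int e^{t\zeta'a-Ct^2\|a\|^2}d\pi(a)\le e^z$. We use the inequality $\int\varphi\,d\rho\le\mathrm{KL}(\rho\|\pi)+\log\int e^\varphi d\pi$. It shows that, simultaneously for every $w$ and every $\rho$ with mean $\beta(w)$,
$$
\zeta'\beta(w)\le Ct\{\|\beta(w)\|^2+v(\rho)\}+\{\mathrm{KL}(\rho\|\pi)+z\}/t, \tag{17}
$$
where $v(\rho)$ is the trace of the covariance of $\rho$. The same holds for $-\zeta$. By (13), and after rescaling $t$, it suffices to find $\pi$ and measures $\rho=\rho_w$ with
$$
v(\rho)\le C\kappa/t^2,\qquad \mathrm{KL}(\rho\|\pi)\le C\kappa+t^2\|\beta(w)\|^2 .
$$

If $\kappa=K$, take $\pi=N(0,t^{-2}I)$ and $\rho=N(\beta(w),t^{-2}I)$ on the span of $\beta_1,\dots,\beta_K$.

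Let $\kappa=\psi_n$. Assign each model to one chain, and give it the position
$$
\tau_k=\tfrac13\{\|P_kf\|^2/(C_0^2n)+p_k/p\}\in[0,1).
$$
Positions increase strictly along a chain. If model $j$ is contained in model $k$, then (4) and Pythagoras' theorem give
$$
\|(H_k-H_j)f\|^2\le C\alpha(\|P_kf\|^2-\|P_jf\|^2)\le CM(\tau_k-\tau_j). \tag{18}
$$

A *node* at level $l\ge0$ is a nonempty set consisting of the models of one chain whose positions lie in one half-open dyadic interval of length $2^{-l}$. Level $l$ has at most $n_l=r2^l$ nodes. Stop at a level where every node is a single model.

For a node $I$, let $k(I)$ be its smallest model, $w(I)$ its total weight, and $I^+$ its parent. Put $d_I=H_{k(I)}f$ at level $0$, and $d_I=(H_{k(I)}-H_{k(I^+)})f$ at the other levels. By (4) and (18), $\|d_I\|^2\le CM2^{-l}$. The weights $w(I)$ sum to one at each level, and telescoping gives
$$
\beta(w)=-\Delta+\sum_Iw(I)d_I .
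$$

Put $\ell_*=1$ if $r\le\sqrt M$ and $\ell_*=\ell_r$ otherwise. Let $m_l=(M/\ell_*)^{1/2}2^{-l/2}$. Round each $m_lw(I)$ to a neighbouring integer $\nu_I$, independently and without changing its mean. Let $\rho$ be the law of $-\Delta+\sum_I(\nu_I/m_l)d_I$. Since $\mathrm{Var}\,\nu_I\le\min\{1,m_lw(I)\}$,
$$
v(\rho)\le C\ell_*\sum_l\min(n_l,m_l). \tag{19}
$$
Let $\pi$ be the law of the same vector when the $\nu_I$ are independent geometric variables on $\{0,1,\dots\}$ with means $m_l/n_l$. The divergence is at most the expectation, under the rounding, of minus the geometric log probability. That is,
$$
\mathrm{KL}(\rho\|\pi)\le\sum_l\{n_l\log(1+m_l/n_l)+m_l\log(1+n_l/m_l)\}. \tag{20}
$$

Suppose that $r\le\sqrt M$. Then $\kappa=(Mr)^{1/3}$. With $y_l=r2^l/\kappa$, we have $n_l=\kappa y_l$ and $m_l=\kappa y_l^{-1/2}$. The $l$th terms of (19) and (20) are at most $C\kappa\min(y_l^{1/2},y_l^{-1/4})$. Since $y_l$ doubles with $l$, both sums are at most $C\kappa$.

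Suppose that $r>\sqrt M$. Then $\log(1+n_l/m_l)\le C(\ell_r+l)$. Both bounds are at most $C\sum_lm_l(\ell_r+l)\le C(M\ell_r)^{1/2}\le C\kappa$. ∎

### A.4. Completion of the proof of Theorem 1

*Proof of (9).* Take the groups to be singletons. Then
$$
L(w)=\|\beta(w)\|^2+\mathrm{tr}\{H(w)\,\mathrm{diag}(\varepsilon_i^2)H(w)'\}+2\sum_kw_k\beta(w)'H_k\varepsilon+\sum_{j,k}w_jw_k\,\mathrm{off}(H_j'H_k).
$$
By Lemma 1, the first two terms add up to at least $R(w)/2$.

By Lemma 2 with $F=V$, each $\zeta=H_k\varepsilon$ satisfies the hypothesis of Lemma 3. Take $t=1/16$ and a union bound over $k$. The third term is then at most $R(w)/8+C\kappa$ in absolute value.

Lemma 2 and a union bound give $|\mathrm{off}(H_j'H_k)|\le C(\sqrt z\|H_j'H_k\|_F+z)$ for all $j,k$. Because each $P_k$ is a projection, $H_kH_k'=AP_kA'$. Therefore
$$
\sum_{j,k}w_jw_k\|H_j'H_k\|_F^2=\Big\|\sum_kw_kH_kH_k'\Big\|_F^2=\|H(w)A'\|_F^2\le CR(w).
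$$
By the Cauchy–Schwarz inequality, the fourth term is at most $C(\sqrt{zR(w)}+z)\le R(w)/8+C\kappa$ in absolute value. Hence $L(w)\ge R(w)/4-C\kappa$.

*Proof of (8).* By (6) and (12), $\|\Phi(w)Y\|^2\le C(p/n)\{R(w)+\kappa\}$. So the first line on the right of (7) is bounded in absolute value by
$$
C(t+\sqrt{p/n})\{L(w)+R(w)+\kappa\}+CB_n/t .
$$
The braces in the second line equal $(\Pi\eta)'\beta(w)+W(w)$, where
$$
W_k=\eta'\Phi_kf+\eta'(H_k+\Phi_k)\varepsilon .
$$
Since $D'U$ is tame, Lemma 3 gives $|(\Pi\eta)'\beta(w)|\le tR(w)+C\kappa/t$. In view of (9), it remains to prove that
$$
|W(w)|\le tR(w)+C\kappa/t\qquad\text{for all }w\in Q_n. \tag{21}
$$

Take the groups to be the pairs and the unmatched units. Row $m$ of $H_k+\Phi_k$ vanishes at $i_m$ and $j_m$, because pair $m$ was deleted. Hence the quadratic part of $W_k$ equals $\mathrm{off}(D'(H_k+\Phi_k))$.

Suppose that $\kappa=K$. The vector $W=(W_1,\dots,W_K)'$ has mean zero and a finite covariance matrix $S$. Since $\mathrm E\,W'S^+W\le K$, we may assume that $W'S^+W\le CK$. By (6), (10) and (12),
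$$
w'Sw\le C\{\|\Phi(w)f\|^2+\|H(w)+\Phi(w)\|_F^2\}\le C\{R(w)+\kappa\}.
$$
The inequality $|w'W|^2\le(w'Sw)(W'S^+W)$ now gives (21).

Suppose that $\kappa=\psi_n$. Since $\mathrm{off}(D'D\Lambda_k)=0$,
$$
W_k=-\varepsilon'D'D\Lambda_kf+\varepsilon'D'D\Lambda_kP_kf+\mathrm{off}(D'H_k)+\mathrm{off}(D'D\Lambda_kP_k).
$$
Apply Lemma 2 with the tame matrices in (15).

- In the two linear terms, $\|a\|\le C\lambda_k$.
- In the third term, $N=U'H_kV$, so $\|N\|_F^2\le C\alpha p_k$ and $\|N\|\le C$.
- In the fourth term, $N=\lambda_kn^{-1/2}V'P_kV$, so $\|N\|_F\le C\lambda_k$ and $\|N\|\le C$.

Also $\lambda_k^2\le C\alpha(p_k+\kappa)$. A union bound gives $|W_k|\le C\{\sqrt{z\alpha(p_k+\kappa)}+z\}$ for all $k$. By concavity, (11) and (13),
$$
|W(w)|\le C\{z^2pR(w)\}^{1/4}+C\kappa\le tR(w)+C(z^2p/t)^{1/3}+C\kappa\le tR(w)+C\kappa/t .
$$
This proves (21) and Theorem 1. ∎

### A.5. Proof of Corollary 1

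By a union bound, every cube contains both arms with probability tending to one, and then $M=h^{-d}$. Condition on the cube and the arm of each unit, and on the labels of the chosen pairs. The points $u_{i_m},u_{j_m}$ are then independent, with densities on cube $m$ between $cM$ and $CM$.

Apply (14) to $(M\Gamma)^{-1/2}x_{i_m}$ and to $(M\Gamma)^{-1/2}x_{j_m}$. Apply it unconditionally to $1\{T_i=a\}(n\Gamma)^{-1/2}x_i$. In each case $v\le Cp\log(2p)/M\to0$. With probability tending to one, all four Gram matrices in Condition 2 therefore lie between $c\Gamma$ and $C\Gamma$. Conditions 2 and 3 follow.

On this event, $\|\Pi b\|^2\le C\|S\|^2$ with $S=(M\Gamma)^{-1/2}\sum_mx_{i_m}b_m$. Since $|b_m|\le Ch^{s_1}$, both $(p/n)\|b\|^2$ and the total conditional variance of $S$ are at most $Cph^{2s_1}$.

The laws of $u_{i_m}$ and $u_{j_m}$ have a density ratio of $1+O(h^{s_2})$. Hence $|\mathrm Eb_m|\le Ch^{s_1+s_2}$. Let $g=x'\theta$ with $\|g\|_{L_2}=1$. Splitting $g=(g-\bar g)+\bar g$ gives
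$$
\Big|\sum_m\mathrm E[g(u_{i_m})b_m]\Big|\le CMh^{s_1}(\vartheta+h^{s_2}).
$$
Thus $\|\mathrm ES\|^2\le CMh^{2s_1}(\vartheta^2+h^{2s_2})$, and the bound on $B_n$ follows. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 2

Part (a) follows from Theorem 1, whose bounds are uniform over $\mathcal P_n$.

For (b) and (c), let $\sqrt{\bar\kappa/M}\le\lambda\le1$. We will find $\Theta\ge c\lambda(\bar\kappa+\bar B)$ such that, for every rule, some problem in $\mathcal P_n$ satisfies, with probability at least $1/4$,
$$
L(\check w)\ge\underline\xi+c\Theta,\qquad \inf_{Q_n}L\le\underline\xi+C\lambda^2\Theta. \tag{22}
$$
Here $c$ and $C$ are absolute constants. Note that $\bar\kappa/M\to0$. A small fixed $\lambda$ then gives (b), and $\lambda=\max(\sqrt{\bar\kappa/M},\sqrt{\rho_n})$ gives (c).

### B.1. Choice of dimensions

We choose positive integers $N,\ell,m$, with $m$ a power of two, such that $J=N\ell m$ satisfies
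$$
\lambda\bar\kappa/4\le J\le\max(1,\bar\kappa/2),\qquad Nm2^\ell\le\bar K,\qquad N^2mJ/M\le C\lambda^2, \tag{23}
$$
and such that either $m2^\ell\le\bar r$ or $m=\ell=1$.

*Case $\bar\kappa\le4\sqrt M$.* Take $\ell=1$. If $\lambda\bar\kappa<2$, take $N=m=1$. Otherwise, let $m$ be the largest power of two not exceeding $\max\{1,\min(\bar r,\lambda\bar\kappa)/2\}$, and let $N=\lfloor\lambda\bar\kappa/(2m)\rfloor$. Then $\lambda\bar\kappa/4\le J\le\lambda\bar\kappa/2$ and $m\ge\min(\bar r,\lambda\bar\kappa)/4$. Since $\bar\kappa^3\le M\bar r$ and $\bar\kappa^2\le16M$, we get $N^2mJ/M=J^3/(mM)\le C\lambda^2$.

*Case $\bar\kappa>4\sqrt M$.* Take $N=1$ and $\ell=\lfloor\bar\kappa^2/(4M)\rfloor\ge4$. Let $m$ be the largest power of two not exceeding $\lambda\bar\kappa/(2\ell)$, a number which is at least one. Again $\lambda\bar\kappa/4\le J\le\lambda\bar\kappa/2$, and $mJ/M=J^2/(\ell M)\le2\lambda^2$. Also $m\le4M/\bar\kappa<\sqrt M$. With $y=\bar r/\sqrt M$, we have $\log(e+y)\ge\bar\kappa^2/M\ge4\ell\ge16$. Hence $2^\ell\le(e+y)^{1/4}\le y$, and $m2^\ell\le\bar r\le\bar K$.

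### B.2. The design and the candidates

Let all covariate values be distinct, and let the errors be standard normal. Put $\nu=\lfloor n/(12J)\rfloor$ and $\mu=\lfloor M/(4J)\rfloor$. For large $n$, $1\le\mu\le\nu$.

Form $J$ blocks, each with two halves.

- The upper half has $2\nu$ treated units and $\nu$ controls, and $f_c=1$ there.
- The lower half has $\nu$ treated units and $2\nu$ controls, and $f_c=0$ there.

Each half contains $\mu$ pairs.

The remaining units number at least $n/2\ge2M$. They contain the other pairs, of which there are at least $M/2$. On these units set $x=0$ and $f_c=0$. Let $f_t$ be the constant for which these pairs contribute exactly $\underline\xi$ to every $L(w)$. This constant is at most $\sqrt2$, and it ensures that $\xi_n\ge\underline\xi$.

Each block has two regressors: its own indicator and the indicator of its upper half. So $p=2J\le\bar p$.

Index the blocks by $(a,i,g')\in[N]\times[\ell]\times[m]$, where $[N]=\{1,\dots,N\}$. Let $\mathsf H$ be an $m\times m$ Hadamard matrix whose first row consists of ones. For $a\in[N]$, $g\in[m]$ and $s\in\{\pm1\}^\ell$, the candidate $(a,g,s)$ contains

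- both regressors of every block whose first index is less than $a$;
- the block indicator of $(a,i,g')$ whenever $s_i\mathsf H_{gg'}=1$.

These are $Nm2^\ell$ distinct models, and $(1,1,-\mathbf 1)$ is the empty model. For fixed $(g,s)$ they are nested in $a$, so they form at most $m2^\ell$ chains. If $m=\ell=1$, they form a single chain.

In the basis of half indicators, all the Gram matrices in Conditions 2 and 3 are diagonal, with entries of order $1/J$. Also $x'G^{-1}x\le8J$ for every unit, and $\kappa_n\ge J$. Conditions 1–3 therefore hold for the bounded means used below.

### B.3. The case $\bar\kappa\ge\bar B$

In block $j$, give the effect $\theta_j$ to a fraction $\phi=\mu/\nu$ of the treated units of each half, including all matched ones. Give the other units of the block no effect. Then $b=0$.

A model that contains only the indicator of block $j$ *pools* the two halves. Its estimate there has mean $1/3+\phi\theta_j$. A model that contains both regressors *separates* the halves, and its estimate has mean $\phi\theta_j$. Both estimates have variance at most $CJ/n$.

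Let $\epsilon=c_1(N^2mJ/M)^{1/2}$, where $c_1$ is a small absolute constant. By (23), $\epsilon\le1/4$ and $\epsilon\le C\lambda$.

For $\omega=(\omega_{aig})\in\{\pm1\}^J$, let $w^\omega$ put weight $\epsilon/(Nm)$ on the candidate $(a,g,(\omega_{aig})_{i\le\ell})$ for each $(a,g)$. It puts the remaining weight $1-\epsilon$ on the empty model. In block $j=(a,i,g')$, the total weights of the pooling and separating models are
$$
\pi_j=\frac{\epsilon}{2N}\Big(1+\frac1m\sum_g\omega_{aig}\mathsf H_{gg'}\Big),\qquad \pi_j'=\frac{\epsilon(N-a)}{N},\qquad \pi_j+\pi_j'\le\epsilon .
$$
Define problem $\omega$ by
$$
\theta_j^\omega=\frac{\pi_j}{3(1-\phi\pi_j-\phi\pi_j')}.
$$
Then $\pi_j(1/3+\phi\theta_j^\omega)+\pi_j'\phi\theta_j^\omega=\theta_j^\omega$. So $\hat\Delta(w^\omega)$ is unbiased at every matched point in the blocks, with variance at most $C\epsilon^2J/n$. Consequently,
$$
\mathrm E_\omega\{L(w^\omega)-\underline\xi\}\le C\epsilon^2J\le C\lambda^2J. \tag{24}
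$$

As a function of $\pi_j$, the effect $\theta_j^\omega$ has derivative in $[1/3,1]$. The weight $\pi_j'$ does not depend on $\omega$. Let $d_H$ denote Hamming distance. The orthogonality of the rows of $\mathsf H$ gives
$$
\|\theta^\omega-\theta^{\omega'}\|^2\asymp\frac{\epsilon^2}{N^2m}\,d_H(\omega,\omega')=\frac{c_1^2J}{M}\,d_H(\omega,\omega').
$$
Each $\theta_j$ affects $2\mu$ entries of $\Delta$ and $3\mu$ observations. Therefore
$$
\|\Delta^\omega-\Delta^{\omega'}\|^2\ge c\,c_1^2d_H(\omega,\omega'),\qquad \mathrm{KL}(P_\omega\|P_{\omega'})\le Cc_1^2d_H(\omega,\omega'). \tag{25}
$$

We finish with Assouad's argument. Fix $c_1$ so small that Pinsker's inequality puts neighbouring problems within total variation distance $0.1$. Given a rule, let $\check\omega$ minimize $\|\hat\Delta(\check w)-\Delta^{\omega'}\|$ over $\omega'$. Apply the triangle inequality on the pairs in the blocks. With (25), it gives
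$$
L(\check w)-\underline\xi\ge c\,d_H(\check\omega,\omega).
$$
Under the uniform prior on $\omega$, each coordinate of $\check\omega$ is wrong with probability at least $0.45$. Since $d_H\le J$, we have $d_H(\check\omega,\omega)\ge J/10$ with probability at least $0.35/0.9>0.38$.

By (24) and Markov's inequality, $\inf L\le\underline\xi+C\lambda^2J$ with probability at least $0.9$. Both events hold together with probability greater than $0.28$, on average over $\omega$ and hence for some $\omega$. This proves (22) with $\Theta=J$.

### B.4. The case $\bar\kappa<\bar B$

Use the design with $N=\ell=m=1$. The candidates are the empty model and the pooling model. In both arms, let the observed means be $1$ on the upper half and $0$ on the lower half.

The values of $f_c$ at the covariates of treated units do not affect the law of the data. At the $2\mu$ matched treated points of the block, lower $f_c$ by $\theta$ while keeping $f_t$ fixed. Here $\theta$ is either $0$ or $\theta_1=\frac13(\bar B/M)^{1/2}$. On these pairs $\Delta=\theta$ and $b=-\theta$, so $B_n\le4\mu\theta^2\le\bar B$.

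Weight $3\theta\le1$ on the pooling model gives an unbiased estimate on the block. Its risk exceeds $\underline\xi$ by at most $C\bar B/M\le C\lambda^2\bar B$.

The two problems have the same law. Hence, in one of them,
$$
L(\check w)-\underline\xi\ge\mu\theta_1^2/2\ge c\bar B
$$
with probability at least $1/2$. Markov's inequality for the oracle now gives (22) with $\Theta=\bar B$. ∎

### B.5. Proof of Corollary 2

Use Sections B.1–B.3 with $n$ in place of $M$ and with $\phi=1$. The upper halves are $J$ disjoint runs of $\lfloor n/(4J)\rfloor$ cubes in $[0,1/4]$. The lower halves are runs of the same length in $[3/4,1]$. The effect equals $\theta_j^\omega$ on all of block $j$. Outside the blocks, $x=0$ and the effect is the constant $C(\underline\xi/n)^{1/2}$.

With probability tending to one, every half contains on the order of $n/J$ treated units, controls and pairs, and the outside contains on the order of $n$ pairs. For the units, this follows from Chernoff's bound. For the pairs, condition on the number of units in the region and apply the bounded differences inequality, since changing one unit changes the count by at most one. The failure probabilities sum to at most $CJe^{-cn/J}\to0$.

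On this event Conditions 1–3 hold, and $B_n\le CMh^2=O(1/n)$. The outside contributes the same amount to every $L(w)$, and this amount lies between $\underline\xi$ and a constant multiple of $\underline\xi$. The bounds (25) hold conditionally on the design.

One further term appears. The conditional mean of the pooled estimate is now $a_j+\theta_j$. Here $a_j$ is the share of the block's treated units lying in its upper half, minus the corresponding share of its controls. Given the arm totals in the block, these shares are binomial proportions with means $2/3$ and $1/3$. So $\mathrm E(a_j-1/3)^2\le CJ/n$ when those totals are of order $n/J$. On the event above, this adds at most $C\epsilon^2J$ to the expectation in (24).

The argument of Section B.3 now gives (22), with $\underline\xi$ replaced by the contribution of the outside, with probability at least $0.28-o(1)$. The conclusions follow as before. ∎
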